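# The Time–Memory Law of Uncoupled Learning in State-based Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time that uncoupled agents with finite memory need to reach a recurrent state equilibrium is determined to leading order in the exponent. The game has $m$ states and unknown stochastic transitions, and agent $i$ has $k_i$ actions and $S_i$ bits of memory. For fixed action sets, games of polynomial time scale, and all budgets $S_i\gg\log^3 m$, the optimal worst-case expected time $T$ is proved to satisfy
$$\log_2T=\sum_i\big(m\log_2k_i-S_i\big)_++o(m).$$
Thus, to leading order, each bit that an agent lacks for storing its own stationary policy doubles the time, and no memory held by the other agents can replace it. An uncoupled algorithm attaining the law is designed. It works along one trajectory, without resets, shared randomness, or a communication channel. Finally, an example shows that the law can fail for logarithmic memory.

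## 1 Introduction

In game-theoretic control, a learning algorithm runs on devices that have limited storage and know only their own objectives. A convergence theorem is therefore only a first step. The designer also needs to know how long convergence takes and how much memory each device must carry.

State-based games [1] add to a normal form game a state whose motion is driven by the joint action. Their solution concept is the recurrent state equilibrium (RSE). Marden [1] gave a finite memory algorithm for state-based potential games. Li, Xing, He and Cheng [2] gave a two-memory algorithm for general state-based games, which converges under a reachability condition and a self-loop condition. They also asked whether a universal time-efficient algorithm exists. They noted that reachability cannot be dropped, and that the lower bound of Hart and Mansour [3], exponential in the number of agents, is inherited from normal form games.

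These results leave the cost of the state itself undetermined. Without a state, two periods of recall or a small automaton suffice to find a pure equilibrium [4–6]. With a state, the agents must first learn to steer an unknown system to a place where an equilibrium exists.

Related bounds are known for a single controller. Model-free reinforcement learning achieves polynomial sample complexity by storing numbers for all state-action pairs [7,8]. Such a table is exponential in the number of agents. A deterministic robot needs $\Omega(m\log k)$ bits to explore all anonymous digraphs with $m$ nodes and out-degree $k$ [9]. Time–space tradeoffs for directed connectivity are known when the searcher may jump back to marked nodes [10]. To our knowledge, the exact exponent of the tradeoff along a single stochastic trajectory has not been determined even for one controller.

The main contribution of this paper is that exponent, for uncoupled agents with unequal memories (Theorem 9). The hard direction is the upper bound. To attain the exact constant, almost all memory must be spent on the policy. There is no room for a value function or a second policy, and below the threshold there is no room even for the policy being learned.

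Several ingredients have precedents. The lower bound is a counting argument on the classical combination lock [9,11]. Testing and lock-in follow [2,4]. Optimistic values lowered after batches of samples come from delayed Q-learning [7]. Sparse landmarks joined by short searches appear in [12,13], and lookahead trees in [14]. The additional steps here are a lookahead whose depth counts distinct states, evaluated from passively collected samples, and a lemma showing that each missing policy entry needs to be guessed only once.

Section 2 fixes the model. Section 3 presents the algorithm. Section 4 proves the lower bound and derives the law, and Section 5 concludes. The three parts of the Appendix count the memory, collect the lemmas, and prove the convergence theorem.

## 2 Preliminaries

Throughout, $\log=\log_2$ and $u_+=\max\{u,0\}$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

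### 2.1 State-based games

A finite state-based game consists of agents $N=\{1,\dots,n\}$, action sets $A_i=\{1,\dots,k_i\}$, states $X=\{1,\dots,m\}$, payoffs $c_i:A\times X\to\mathbb R$, and transition probabilities $P(a;x,y)$. Here $A=\prod_iA_i$ and $K=|A|$. We assume $n,m,k_i\ge2$. At time $t$ the agents choose $a(t)$, and $x(t+1)$ is drawn from $P(a(t);x(t),\cdot)$.

Let $G_x$ be the normal form game with payoffs $c_i(\cdot,x)$, and let
$$B_i(a;x)=\{a_i':c_i(a_i',a_{-i},x)>c_i(a,x)\}.$$

**Definition 1** [1]. The pair $[a,x]$ is a *recurrent state equilibrium* if $x$ is recurrent for the chain $P(a;\cdot,\cdot)$ and $a$ is a pure Nash equilibrium of $G_y$ for every $y$ in the recurrent class of $x$.

If $[a,x]$ is an RSE, so is $[a,y]$ for each $y$ in that class. Denote by $X^E$ the set of states that occur in some RSE.

### 2.2 The time scale of a game

No algorithm can be fast if the game itself is arbitrarily slow, so one parameter is needed.

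**Definition 2.** A game has *time scale* $D$ if the following hold.

- **(D1)** From every state, a fully informed planner choosing the joint actions can reach $X^E$ in expected time at most $D$.
- **(D2)** For every $a$ and every initial state, the chain $P(a;\cdot,\cdot)$ reaches, in expected time at most $D$, a state $y$ such that either $a$ is not a Nash equilibrium of $G_y$ or $[a,y]$ is an RSE.

Condition (D2) always holds for some finite $D$, since every recurrent class contains such a state. Condition (D1) holds for some finite $D$ exactly when $X^E$ is reachable from every state. This is the reachability condition of [2], and it is necessary for convergence from all initial states. Deterministic games that satisfy it have time scale $m$.

We take $D\ge m$ to be an integer and put
$$\Lambda=\log(mKD).$$

### 2.3 Learning with finite memory

**Definition 3.** An *uncoupled algorithm with memory* $S=(S_1,\dots,S_n)$ gives agent $i$ an automaton with at most $2^{S_i}$ memory states and a specified initial one. At time $t$ the agent draws
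$$a_i(t)\sim f_i\big(\mu_i(t),x(t)\big),\qquad \mu_i(t+1)\sim f_i'\big(\mu_i(t),x(t),a(t),x(t+1)\big),$$
using private randomness. The automaton may depend on $i$, $m$, $D$, $(k_j)_j$, $S$ and $c_i$. It may not depend on $P$ or on the other agents' payoffs.

Everything carried from one period to the next, including clocks and counters, is charged to $S_i$. Computation within a period is free.

The *settling time* $\tau$ is the first $t$ such that $[a(t),x(t)]$ is an RSE and $a(t')=a(t)$ for all $t'\ge t$. Define
$$T(S)=\inf_{\text{algorithms}}\ \sup_{\text{games},\ x(0)}\mathbf E\,\tau ,$$
where the algorithms have memory $S$ and the games have the given sizes and time scale $D$.

## 3 A landmark learning algorithm

### 3.1 Available information

The algorithm has integer design parameters $s_i\in[0,m]$, $\ell\in[1,m]$ and $C\ge L$, where
$$\gamma=1-\frac1{2D},\qquad \epsilon=\frac{1-\gamma}{24}=\frac1{48D},\qquad L=\Big\lceil \ell\ln\frac{4m}{\epsilon}\Big\rceil .$$

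**Tables.** The agents develop a stationary policy $\pi:X\to A$, initially constant. Agent $i$ stores $\pi_i(x)$ only for $x\le s_i$. The remaining entries exist only in the analysis.

**Caches.** Each agent has a cache of at most $C$ pairs, each consisting of a state and an own action. To *guess* at $x$, it plays the action cached for $x$, if there is one. Otherwise it draws a uniform action, plays it, and inserts the pair. The oldest pair is removed if the cache overflows.

**Landmarks.** Agent 1 also stores a set $Y\subseteq X$ of $\lceil m/\ell\rceil$ landmarks, with values $R(y)\in[0,1]$ that are multiples of $\epsilon$. These are optimistic estimates of how close each landmark is to $X^E$.

Values elsewhere are recomputed by lookahead. For a trajectory $y(0),y(1),\dots$, let
$$\sigma=\min\{t\ge1:y(t)\in Y\},\qquad \nu=\min\{t:|\{y(0),\dots,y(t)\}|=L+1\}.$$
If $\sigma<\infty$ and $\sigma\le\nu$, the *record* of the trajectory is
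$$\omega=(z_1,a^1,\dots,z_j,a^j;\,y(\sigma)),\qquad j\le L.$$
Here $z_1,\dots,z_j$ are the distinct states visited before time $\sigma$, in order of first visit, and $a^1,\dots,a^j$ are the joint actions played at those first visits. At most $\Gamma:=2(mK)^L$ records start at a given state.

Define the *weight*
$$w(\omega)=\mathbf E_{z_1}[\gamma^\sigma;\ \text{the record is }\omega],$$
computed when each listed joint action is played at every visit to its state. For $h=(z_1,a^1,\dots,z_j,a^j)$ set
$$U(h)=\sum_{y\in Y}w(h;y)R(y)+\mathbf 1_{\{j<L\}}\sum_{z\notin Y\cup\{z_1,\dots,z_j\}}\max_{a\in A}U(h,z,a).\tag{1}$$
Write $Q(z,a)=U(z,a)$ for the value at the root. Only the weights in (1) are unknown to agent 1.

### 3.2 The flow of the algorithm

The following constants are used:
$$\beta=\frac{1-\gamma}8,\qquad r=\Big\lceil \frac mC\Big\rceil,\qquad \Delta_0=\sum_i(m-s_i)\log k_i .$$
Let $H\ge m$ be the least integer with $\gamma^H\le\min\{\epsilon/(4\Gamma),\,\beta^r/2\}$, and put
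$$q=(H+1)^{-n},\qquad \rho=\frac{q\beta^r}{2^{\Delta_0+1}},\qquad g=\frac{q\epsilon}{2K^{L+1}},$$
$$\kappa=\frac{\epsilon}{4\Gamma K^L},\qquad \xi=\frac{\epsilon}{4mL},\qquad I=16m(m+1)\Big(\frac m\epsilon+1\Big).$$
Let $b$ be the least positive integer with
$$2\Gamma e^{-2b\kappa^2}+e^{-gb}\le\frac1{4I},\tag{2}$$
and let $J=\lceil 2m\Gamma b/(q\rho)\rceil$.

Play is divided into *rounds*, each with three stages.

**(i) Search** ($2H+1$ periods). Agent $i$ privately draws independent uniform $u_i,v_i\in\{0,\dots,H\}$.

- It *travels* for $u_i$ periods, playing $\pi_i(x)$ if $x\le s_i$ and guessing otherwise.
- It then *probes* for $v_i$ periods, guessing at every state.
- It then draws one uniform action and *holds* it for the rest of the stage.

The cache is emptied before the travel and again before the probe.

**(ii) Test.** Let $a$ be the last joint action of the search. At the current state $x$, agent $i$ plays $a_i$ if $B_i(a;x)=\emptyset$, and an element of $B_i(a;x)$ otherwise. The test ends after the first period whose joint action differs from $a$. If it never ends, the round *locks*.

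**(iii) Report** (a fixed number $O(\Lambda)$ of periods). Using actions 1 and 2 as bits, all agents simultaneously display $(u_i,v_i)$. Agent 1 then displays either a blank or an *order* $(z,a)$. An order sets $\pi(z)=a$, and each agent with $z\le s_i$ updates its table.

A round *arrives at* $z$ if all $u_i$ are equal and the travel ends at $z$. It is a *sample at* $z$ if, in addition, all $v_i=H$. During its own probe, agent 1 notes the starting state and tracks the record. If the record is completed within the probe, agent 1 retains it with probability $\gamma^\sigma$. The report tells agent 1 whether the round was a sample.

Agent 1 privately groups the rounds into *audits*.

> **Algorithm 1** (one audit).
>
> 1. Draw $z\in X$ uniformly.
> 2. Evaluate (1) for all roots $(z,a)$ in a fixed depth-first order. When the weight of a record $\omega$ with $j$ listed actions is needed, wait for $b$ new samples at $z$. Use $\hat w(\omega)$, defined as $K^j$ times the fraction of these samples in which $\omega$ was retained.
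> 3. After every addition, round a nonzero partial sum down to an integer power of $1+\xi$. Call the resulting root values $\hat Q(z,a)$. Keep only the largest and a maximizer $\hat a$.
> 4. When the evaluation is finished, order $(z,\hat a)$. If $z\in Y$ and $\hat Q(z,\hat a)<R(z)-2\epsilon$, lower $R(z)$ by $\epsilon$. The audit is now *completed*.
> 5. In any round that does not complete the audit, display a blank, and then *abandon* the audit with probability $1/(2J)$.

When an audit is completed or abandoned, the next round starts a new one. An *epoch* consists of $I$ audits. At the start of each epoch, agent 1 draws $Y$ uniformly among the sets of size $\lceil m/\ell\rceil$ and sets $R\equiv1$.

**Remark 4.** Messages are actions, so they move the state. If the search lengths were announced in advance, they could become correlated with the state in which the search starts. This is why they are drawn privately and compared afterwards. The state is never reset.

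### 3.3 Convergence of the algorithm

**Theorem 5.** *The algorithm is uncoupled. Agent $i$ uses at most $s_i\log k_i+O(C\Lambda)$ bits, and agent 1 uses a further $O(m\Lambda/\ell+\ell\Lambda^2)$ bits for the audits. In every game of time scale $D$ and from every initial state,*
$$\log\mathbf E\,\tau\le\sum_i(m-s_i)\log k_i+O\Big(\ell\Lambda^2+\frac{m\Lambda}{C}\Big).$$

The proof is given in the Appendix.

**Remark 6.** A wrong value of $D$ affects only the speed. Suppose $X^E$ is reachable from every state. Since $H\ge m$, each round has probability bounded away from zero of skipping the travel, probing along a shortest path to $X^E$, and holding an equilibrium action. A test almost surely either ends or enters an RSE. Hence $\tau<\infty$ almost surely, without the self-loop condition of [2].

## 4 Time efficiency of universal learning algorithms

### 4.1 A lower bound

**Lemma 7.** *Fix automata with memory $S$ and states $z_1,\dots,z_d$. For a code $e=(e^1,\dots,e^d)\in A^d$, suppose that playing $e^j$ at $z_j$ leads to $z_{j+1}$ for $j<d$. Let $p(\mu,e)$ be the probability that the agents, starting at $z_1$ with memories $\mu$, play $e^1,\dots,e^d$ in succession. Then some code satisfies*
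$$\max_\mu p(\mu,e)\le\prod_i\min\{1,\,2^{S_i}k_i^{-d}\}.$$

*Proof.* Randomness is private, so $p(\mu,e)=\prod_ip_i(\mu_i,e)$. Here $p_i$ is the probability that automaton $i$ outputs its part of $e$ when it is fed the states $z_j$ and the other agents' parts of $e$.

Let $F=\{i:2^{S_i}<k_i^d\}$. For fixed $\mu_F$ and $e_{-F}$, the product $\prod_{i\in F}p_i(\mu_i,e)$ is a probability distribution in $e_F$. Indeed, it is the law of the play of $F$ against scripted states and opponents. Moreover,
$$\max_\mu p(\mu,e)\le\sum_{\mu_F}\prod_{i\in F}p_i(\mu_i,e).$$
The average of the right side over all codes is at most $\prod_{i\in F}2^{S_i}k_i^{-d}$. $\square$

**Example 8.** State $m$ is absorbing, and all payoffs there are zero. At every other state, agents 1 and 2 play matching pennies, with action 1 as heads and all other actions as tails. The remaining payoffs are zero. Thus $X^E=\{m\}$.

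Given a code $e\in A^{m-1}$, the joint action $e^j$ moves state $j<m$ to $j+1$. Any other joint action is a *mistake* and leads to state 1. The game has time scale $m$, and we take $x(0)=1$.

The payoffs do not depend on $e$, so neither do the automata. Suppose that, from state 1 and any memories, the probability of reaching $m$ without a mistake is at most $p$. If $\mathbf E\tau<\infty$, a mistake-free passage from state 1 occurs almost surely. Therefore
$$1\le p\sum_t\mathbf{Pr}[x(t)=1]\le p\,\mathbf E\tau.\tag{3}$$
By Lemma 7, some code gives
$$\log\mathbf E\tau\ge\sum_i\big((m-1)\log k_i-S_i\big)_+ .$$

### 4.2 The time–memory law

Define the *total deficit* and the smallest budget by
$$\Delta(S)=\sum_i(m\log k_i-S_i)_+,\qquad S_{\min}=\min_iS_i .$$

**Theorem 9.** *For every $S$,*
$$\log T(S)\ge\Delta(S)-\log K .$$
*There is an absolute constant $\alpha$ such that, whenever $S_{\min}\ge\alpha\Lambda^2$,*
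$$\log T(S)\le\Delta(S)+\alpha n\Big(\sqrt m\,\Lambda^2+\frac{m\Lambda^3}{S_{\min}}\Big).$$

*Proof.* The first inequality follows from Example 8.

For the second, take $C=L$, so that $\ell\le C=O(\ell\Lambda)$. By Theorem 5 there is an absolute $\alpha_0$ such that, apart from its table, an agent that does not audit needs at most $\alpha_0\ell\Lambda^2$ bits, and the auditor needs at most
$$M:=\alpha_0(\ell\Lambda^2+m\Lambda/\ell)$$
bits. Take $\alpha\ge\alpha_0$ and
$$\ell=\min\big\{\lceil\sqrt m\,\rceil,\ \lfloor S_{\min}/(\alpha_0\Lambda^2)\rfloor\big\}.$$
Then $\alpha_0\ell\Lambda^2\le S_{\min}$ and $M=O(\sqrt m\Lambda^2+m\Lambda^3/S_{\min})$.

*Case 1: some agent has at least $M$ bits.* Call it agent 1, and set
$$s_i=\min\{m,\lfloor(S_i-M)_+/\log k_i\rfloor\}.$$
All budgets are respected, and $\Delta_0\le\Delta(S)+nM+\log K$. Theorem 5 gives the claim.

*Case 2: every $S_i<M$.* Set all $s_i=0$ and omit the audits, so that agent 1 always displays a blank. Every policy agrees with the empty tables. Apply Lemma 15 to the policy $\pi^*$ of Appendix B and the set $X^E$, and then apply Lemma 16. Each round locks with conditional probability at least $\rho g$. By (5) in Appendix C,
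$$\log\mathbf E\tau\le m\log K+O(M)\le\Delta(S)+O(nM).\qquad\square$$

**Corollary 10.** *Fix $n$, $k_1,\dots,k_n$ and $\eta\in(0,1)$, and let $m\to\infty$ with $D$ bounded by a fixed polynomial in $m$. Implied constants may depend on these data.*

1. *If $S_{\min}/\log^3m\to\infty$, then $\log T(S)=\Delta(S)+o(m)$. If $S_{\min}\ge\sqrt m\log m$, the error is $O(\sqrt m\log^2m)$.*
2. *If $S_i\ge(1+\eta)m\log k_i$ for every $i$, then $T(S)\le2^{O(\log^3m)}$.*
3. *If $S_i\le(1-\eta)m\log k_i$ for one $i$, then $T(S)\ge2^{\eta m}/K$, whatever the other budgets are.*

*Proof.* Parts 1 and 3 follow from Theorem 9. For part 2, use Theorem 5 with $s_i=m$, $\ell=\lceil\alpha'\Lambda/\eta\rceil$ and $C=\lceil m/\ell\rceil$, where $\alpha'$ is a large constant. For large $m$ we have $C\ge L$, and the memory beyond the table is at most $\eta m$. The exponent is $O(\ell\Lambda^2)$. $\square$

For instance, two agents with binary actions and $1.1m$ bits each settle in quasi-polynomial time. If one of them has $0.9m$ bits and the other has any amount above $m$, the optimal time is $2^{0.1m+o(m)}$. One agent can do all the statistics for the group. It cannot prompt a partner at the moments when every action is needed to steer the state.

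### 4.3 A counterexample for very small memory

Some lower restriction on memory is necessary for the upper bound.

**Proposition 11.** *Let $n=k_1=k_2=2$, $D=m^2$ and $S_1=S_2=\frac14\log m$. Then $\log T(S)\ge(4-o(1))m$, although $\Delta(S)\le2m$.*

*Proof.* Keep the payoffs and the absorbing state of Example 8. Let $d=\lceil\frac14\log m+\frac12\rceil$ and $\lambda=\lfloor(m-1)/d\rfloor$. Arrange the first $\lambda d$ states in $\lambda$ loops of length $d$, each with its own code.

A correct lap leads with probability $1/m$ to the start of the next loop, or to state $m$ after the last loop. Otherwise it returns to the start of the same loop. Mistakes and unused states lead to state 1. A planner needs expected time at most $\lambda dm+1\le m^2$.

By Lemma 7, the codes can be chosen so that each lap is correct with conditional probability at most $\sqrt m\,4^{-d}\le\frac12$. A loop is then passed without a mistake with probability at most $\sum_{j\ge1}2^{-j}/m=1/m$. By (3), $\mathbf E\tau\ge m^\lambda=2^{(4-o(1))m}$. $\square$

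## 5 Conclusion

To leading order, the exponent of the optimal time for uncoupled learning of recurrent state equilibria is the sum of the agents' individual memory deficits. This holds for unknown stochastic transitions of polynomial time scale and for all budgets above a polylogarithmic floor, which cannot be removed entirely.

The algorithm is a designed protocol. The agents start together and signal through their actions, and no claim is made that each step is in an agent's myopic interest. Two quantitative questions remain open: the true size of the second-order term, and whether the quasi-polynomial bound in Corollary 10 can be made polynomial.

## Appendix

### A. The algorithm and the corresponding automata

Since $n\le\Lambda$ and $\ell,r\le m$, the constants of Section 3 satisfy
$$\begin{gathered}L=O(\ell\Lambda),\qquad \log H,\ \log I,\ \log\tfrac1\xi=O(\Lambda),\qquad\log\tfrac1q=O(\Lambda^2),\\ \log\Gamma,\ \log\tfrac1g,\ \log b=O(\ell\Lambda^2),\\ \log\tfrac1\rho,\ \log J\le\Delta_0+O(\ell\Lambda^2+m\Lambda/C).\end{gathered}\tag{4}$$

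The table of agent $i$ has $k_i^{s_i}$ possible values, and its cache takes $O(C\Lambda)$ bits. The position in the round, $u_i$, $v_i$, the held action, the tested joint action and an incoming order take $O(\Lambda)$ bits. All agents see when a test ends, so the rounds stay synchronized. Payoffs enter only through the agent's own sets $B_i$, so the algorithm is uncoupled.

Agent 1 needs $O(m\Lambda/\ell)$ bits for $Y$ and $R$. The current record and the position in the recursion take $O(L\Lambda)$ bits. The counters up to $b$ and $I$ take $O(\ell\Lambda^2)$ bits. No counter up to $J$ is kept, because audits are abandoned by a coin toss.

Each of the $L$ levels of the recursion also holds a partial sum and a running maximum. A nonzero term $\hat w(h;y)R(y)$ is at least $\epsilon/b$. Each sum in (1) has at most $m$ terms, so all roundings together lose at most a factor $(1+\xi)^{mL}\le2$. Hence every nonzero stored number is a power of $1+\xi$ in $[\epsilon/(2b),\,\Gamma K^L]$. By (4) there are $2^{O(\Lambda)}$ such powers, so these numbers take $O(L\Lambda)$ bits in total. This proves the memory claims of Theorem 5.

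### B. Lemmas used in the proof of Theorem 5

Let $\theta_Z\ge0$ be the hitting time of a set $Z$, let $\theta=\theta_{X^E}$, and set $\gamma^\infty=0$. Define
$$V(x)=\max\mathbf E_x\gamma^\theta ,$$
the maximum being over all planners. This is the value of a finite discounted decision process, obtained by making $X^E$ absorbing with reward $1-\gamma$ per period. Such a process has a deterministic stationary policy that is optimal from every state [15, Chapter 6]. Fix one and call it $\pi^*$. Since $\gamma^\theta\ge1-\theta/(2D)$, condition (D1) gives $V\ge\frac12$.

Define
$$Z_0=\big\{z:\mathbf{Pr}^{\pi^*}_z[\theta\le\min\{\nu,H\}]\ge\epsilon/2\big\}\supseteq X^E,$$
$$W(z)=\begin{cases}R(z),&z\in Y,\\ \max_aQ(z,a),&z\notin Y.\end{cases}$$
We use three terms.

- $Y$ is *dense* if $\mathbf{Pr}^{\pi^*}_z[\nu<\sigma]\le\epsilon$ for every $z$.
- $(Y,R)$ is *optimistic* if $Y$ is dense and $R\ge V-\frac14$ on $Y$.
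- A state $z$ is *defective* if $Q(z,\pi(z))<W(z)-3\epsilon$.

A *plan* assigns a joint action to every list of distinct states. Following a plan means that, on first meeting a state, one plays the action assigned to the list of states met so far, and repeats it at later visits to that state. Stationary policies are plans.

**Lemma 12.** *$Q(z,a)$ is the maximum of $\mathbf E_z[\gamma^\sigma R(y(\sigma));\sigma\le\nu]$ over the plans that start with $a$. In particular $0\le Q\le1$. Moreover,*
$$Q(z,a)\le\gamma\sum_yP(a;z,y)W(y).$$

*Proof.* The value of a plan is the sum of $w(h;y)R(y)$ over the records consistent with it. Its actions at different lists can be chosen independently, so maximizing this sum gives (1).

Fix a maximizing plan and condition on $y(1)=y$. If $y\in Y$, the payoff is $\gamma R(y)$.

If $y\notin Y$, the continuation from time 1 follows a plan started at $y$. This plan plays $a$ at $z$. At any other new state it consults the original plan, with $z$ placed at the front of the list. Before reaching $Y$, the continuation visits no more distinct states than the whole trajectory does. The conditional payoff is therefore at most $\gamma\max_{a'}Q(y,a')=\gamma W(y)$. $\square$

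**Lemma 13.** *A uniformly drawn $Y$ is dense with probability at least $3/4$. If $(Y,R)$ is optimistic and $z\notin Z_0$, then $\max_aQ(z,a)\ge V(z)-\frac14$.*

*Proof.* Fix a trajectory of $\pi^*$. The event $\nu<\sigma$ requires $Y$ to miss $L$ given states, which has probability at most $(1-1/\ell)^L\le\epsilon/(4m)$. Average over trajectories, apply Markov's inequality, and take a union bound over $z$. This proves the first claim.

For the second, follow $\pi^*$ from $z$. The events
$$\{\theta\le\nu\},\qquad\{\nu<\sigma\},\qquad\{\sigma\le\nu,\ \sigma<\theta\}$$
cover all trajectories. We bound their contributions to $V(z)=\mathbf E\gamma^\theta$.

The first contributes at most $\epsilon/2+\gamma^H\le\epsilon$, because $z\notin Z_0$. The second contributes at most $\epsilon$, because $Y$ is dense. By the strong Markov property at $\sigma\ge1$ and Lemma 12, the third contributes at most
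$$\mathbf E[\gamma^\sigma V(y(\sigma));\sigma\le\nu]\le Q(z,\pi^*(z))+\gamma/4 .$$
Finally, $2\epsilon+\gamma/4\le1/4$. $\square$

**Lemma 14.** *Let $(Y,R)$ be optimistic, and let $Z$ consist of $Z_0$ and the defective states. Then $\mathbf E^\pi_x\gamma^{\theta_Z}\ge\frac18$ for every $x$.*

*Proof.* The claim is trivial on $Z$. For $x\notin Z$, optimism and Lemma 13 give $W(x)\ge V(x)-\frac14\ge\frac14$. By Lemma 12, every $z\notin Z$ satisfies
$$W(z)\le3\epsilon+\gamma\sum_yP(\pi(z);z,y)W(y).$$
Iterating up to time $\theta_Z$ and using $W\le1$ yields
$$\frac14\le\frac{3\epsilon}{1-\gamma}+\mathbf E^\pi_x\gamma^{\theta_Z}=\frac18+\mathbf E^\pi_x\gamma^{\theta_Z}.\qquad\square$$

The next lemma is the source of the exact exponent. A stochastic trajectory may return to a state long after the guess made there has left the cache. The lemma selects trajectories on which this does not happen.

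**Lemma 15.** *Let $\pi$ be any stationary policy that agrees with the tables, and suppose $\psi(x):=\mathbf E^\pi_x\gamma^{\theta_Z}\ge\frac18$ for all $x$. Then a round started at any state arrives in $Z$ with probability at least $\rho$.*

*Proof.* List $X\setminus Z$ in nondecreasing order of $\psi$. Cut the list into at most $r$ consecutive blocks of at most $C$ states each.

Start $\pi$ at $z\notin Z$, and let $t\ge1$ be the time at which it leaves the block of $z$. Then $\psi(z)=\mathbf E[\gamma^t\psi(y(t))]$. Exits to earlier blocks contribute at most $\gamma\psi(z)$. Since $\psi\le1$,
$$\mathbf E_z[\gamma^t;\ \text{the exit is to a later block or to }Z]\ge(1-\gamma)\psi(z)\ge\beta .$$

Call a path to $Z$ *monotone* if it never moves to an earlier block. By the strong Markov property, $\mathbf E_x[\gamma^{\theta_Z};\text{monotone}]\ge\beta^r$. Hence the monotone paths of length at most $H$ have total probability at least $\beta^r-\gamma^H\ge\beta^r/2$ under $\pi$.

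Fix such a path. With probability $q$, all $u_i$ equal its length. A cached pair is removed only after $C$ further insertions, so a guess made inside a block survives until the path leaves that block. The path never returns to the block. Thus agent $i$ draws at most once at each of its $m-s_i$ unstored states, and all draws agree with $\pi$ with probability at least $2^{-\Delta_0}$. Summing over the paths gives $q\,2^{-\Delta_0}\beta^r/2=\rho$. $\square$

**Lemma 16.** *Given the earlier rounds and an arrival at $z\in Z_0$, the round locks with probability at least $g$.*

*Proof.* The $v_i$ are independent of the arrival. Fix a path of $\pi^*$ from $z$ with $\theta\le\min\{\nu,H\}$, ending at a state $x$ for which $[a,x]$ is an RSE.

All $v_i$ equal $\theta$ with probability $q$. At most $L\le C$ distinct states precede time $\theta$, so the guesses agree with $\pi^*$ with probability at least $K^{-L}$. The held actions form $a$ with probability $1/K$, and then the round locks. Summing over the paths gives $qK^{-L-1}\epsilon/2=g$. $\square$

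Call an audit *faulty* if it is completed and either $z\in Z_0$ or $|\hat Q(z,a)-Q(z,a)|>\epsilon$ for some $a$. Note that $\pi$, $Y$ and $R$ do not change before the audit ends.

**Lemma 17.** *Given the past, an audit is faulty with probability at most $1/(4I)$.*

*Proof.* Condition on $z$. If $z\in Z_0$, completion requires at least $b$ arrivals at $z$ without a lock. By Lemma 16 this has probability at most $e^{-gb}$.

Whether a round is a sample at $z$ is determined before its probe starts, and the probe uses fresh draws. The outcomes of successive samples therefore form an initial segment of an i.i.d. sequence. In each sample, a record $\omega$ with $j$ listed actions is retained with probability $K^{-j}w_H(\omega)$. Here $w_H$ is the weight restricted to $\sigma\le H$, so $0\le w-w_H\le\gamma^H$.

By Hoeffding's inequality [16], a frequency in $b$ independent trials differs from its mean by more than $\kappa$ with probability at most $2e^{-2b\kappa^2}$. Thus, outside an event of probability $2\Gamma e^{-2b\kappa^2}$, a completed audit has
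$$\sum_\omega|\hat w(\omega)-w(\omega)|\le\Gamma(K^L\kappa+\gamma^H)\le\epsilon/2 .$$

In that case the exact evaluation $\tilde Q$ of (1) with weights $\hat w$ is within $\epsilon/2$ of $Q$, and so is at most 2. Rounding gives $(1+\xi)^{-mL}\tilde Q\le\hat Q\le\tilde Q$, a further error of at most $2mL\xi=\epsilon/2$. Now apply (2). $\square$

### C. The proof of Theorem 5

It remains to bound $\mathbf E\tau$. Call an audit *productive* if one of its rounds locks, or if it is completed at a state of the set $Z$ of Lemma 14. The set $Z$ is taken at the start of the audit.

*Step 1: an audit that starts with optimistic $(Y,R)$ is productive with conditional probability at least $1/(4m)$.*

Consider an auxiliary sequence of rounds in which $\pi$ stays fixed and agent 1 always displays a blank. It is independent of the audited state and of the abandonment coins. The real play can be coupled to agree with it until the audit is abandoned or its order is displayed.

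By Lemmas 14 and 15, each auxiliary round that starts is a sample at a state of $Z$ with conditional probability at least $q\rho$. So the expected number of rounds until there is a lock, or there are $m\Gamma b$ such samples, is at most $m\Gamma b/(q\rho)\le J/2$. With probability at least $1/2$, the first $J$ rounds therefore contain a lock, or contain $\Gamma b$ samples at one state $z^*\in Z$. In the case of a lock, let $z^*$ be any state of $Z$.

Independently, the audited state equals $z^*$ with probability $1/m$, and the first $J$ coins do not abandon the audit with probability at least $1/2$. When all three events occur, the audit is productive.

*Step 2: if $Y$ is dense, there are few productive audits before the first fault or lock of the epoch.*

The epoch starts with $R\equiv1$, so $(Y,R)$ is optimistic. Abandoned audits change nothing. Consider a completed audit at $z$ that is not faulty, so that $z\notin Z_0$.

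If it lowers $R(z)$, Lemma 13 shows that the new value satisfies
$$R(z)-\epsilon>\hat Q(z,\hat a)+\epsilon\ge\max_aQ(z,a)\ge V(z)-\tfrac14 .$$
Thus optimism is preserved.

If it does not lower $R$, then $Q$ and $W$ are unchanged. For $z\notin Y$ we have $Q(z,\hat a)\ge W(z)-2\epsilon$. For $z\in Y$ we have $Q(z,\hat a)\ge\hat Q(z,\hat a)-\epsilon\ge W(z)-3\epsilon$. So $z$ is not defective afterwards, and the status of every other state is unchanged.

There are at most $m/\epsilon$ lowerings. While $R$ is constant, each productive audit removes a defective state, which can happen at most $m$ times. Up to and including the first audit that is faulty or locks, the number of productive audits is therefore at most
$$\frac m\epsilon+m\Big(\frac m\epsilon+1\Big)+1=\frac I{16m}.$$

*Step 3: each epoch contains a lock with conditional probability at least $1/4$.*

Let $\zeta$ be the index of the first audit of the epoch that is faulty or locks, with $\zeta=\infty$ if there is none. Given a dense $Y$, Steps 1 and 2 imply
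$$\frac{\mathbf E\min\{\zeta,I\}}{4m}\le\frac I{16m},$$
so $\mathbf{Pr}[\zeta>I]\le1/4$. By Lemma 13, $Y$ fails to be dense with probability at most $1/4$. By Lemma 17, the epoch contains a fault with probability at most $1/4$. Outside these three events it contains a lock. Nothing was assumed about the state or about $\pi$ at the start of the epoch.

*Step 4: counting periods.*

Charge to each round its search, its report, and its test up to the moment when the test ends or reaches a state forming an RSE with the tested action. In the latter case the round locks and play has settled. By (D2), the charged part of a test has conditional expected length at most $D+1$. Hence
$$\mathbf E\tau\le\big(2H+D+O(\Lambda)\big)\,\mathbf E[\text{number of rounds started}].\tag{5}$$

The expected number of epochs is at most 4. Each has at most $I$ audits, and each audit has at most $2J$ rounds in conditional expectation. The last factor in (5) is therefore at most $8IJ$. By (4),
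$$\log\mathbf E\tau\le\Delta_0+O(\ell\Lambda^2+m\Lambda/C).\qquad\square$$

## References

[1] J. R. Marden. State based potential games. *Automatica* 48 (2012), 3075–3088.

[2] C. Li, Y. Xing, F. He, D. Cheng. A strategic learning algorithm for state-based games. arXiv:1809.05797, 2018.

[3] S. Hart, Y. Mansour. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games and Economic Behavior* 69 (2010), 107–126.

[4] S. Hart, A. Mas-Colell. Stochastic uncoupled dynamics and Nash equilibrium. *Games and Economic Behavior* 57 (2006), 286–303.

[5] Y. Babichenko. Uncoupled automata and pure Nash equilibria. *International Journal of Game Theory* 39 (2010), 483–502.

[6] A. D. Jaggard, N. Lutz, M. Schapira, R. N. Wright. Self-stabilizing uncoupled dynamics. arXiv:1403.5791, 2014.

[7] A. L. Strehl, L. Li, E. Wiewiora, J. Langford, M. L. Littman. PAC model-free reinforcement learning. *ICML*, 2006.

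[8] Z. Chen, C. Lu, Z. Zhang. Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026.

[9] P. Fraigniaud, D. Ilcinkas. Digraphs exploration with little memory. *STACS*, 2004.

[10] J. Edmonds, C. K. Poon, D. Achlioptas. Tight lower bounds for st-connectivity on the NNJAG model. *SIAM Journal on Computing* 28 (1999).

[11] S. Koenig, R. G. Simmons. Complexity analysis of real-time reinforcement learning. *AAAI*, 1993.

[12] J. D. Ullman, M. Yannakakis. High-probability parallel transitive-closure algorithms. *SIAM Journal on Computing* 20 (1991).

[13] G. Barnes, J. F. Buss, W. L. Ruzzo, B. Schieber. A sublinear space, polynomial time algorithm for directed s-t connectivity. *SIAM Journal on Computing* 27 (1998).

[14] M. Kearns, Y. Mansour, A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49 (2002), 193–208.

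[15] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[16] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58 (1963), 13–30.
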